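# Approximating the Makespan of Collision-Free Movement to Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *Collision-Free Movement to Connectivity* [Molter and Zehavi, 2026], main robots on a graph must reach a connected formation without colliding with each other or with obnoxious robots, which act as movable obstacles. We study the polynomial-time approximability of the makespan, with no bound on the number of robots.

Without obnoxious robots, we obtain a constant-factor approximation on every connected graph. With obnoxious robots, we consider connected bridgeless graphs in which every vertex is within constant distance of a vertex of degree at least three. Here we obtain a constant factor on grids and unit disk graphs, and makespan $O(\mathrm{OPT}+\log n)$ on graphs of bounded degree. Unless P = NP, the logarithmic term is unavoidable, and dropping any one of the three assumptions of the last result rules out an $n^{1-\varepsilon}$-approximation.

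## 1 Introduction

Robots that are scattered over a workspace often need to form a connected network, and it matters little which one. Demaine et al. [4] formalized this task in a model that ignores collisions. Molter and Zehavi [13] recently added collision avoidance, both among the *main robots* that form the network and with *obnoxious robots* that stand in their way. They analyzed the parameterized complexity of minimizing the total number of moves on grids, planar graphs, and unit disk graphs. They left open the other standard objective, the *makespan*, which is the number of parallel steps.

Without collisions, the makespan is the largest distance that a robot travels, and Berman, Demaine, and Zadimoghaddam [2] approximate it within a constant factor. With collisions, distance can be a very poor estimate of time. Join the centers of two stars with $k$ leaves each. Moving $k$ robots from the leaves of one star to the leaves of the other takes $\Omega(k)$ steps, although every robot travels distance three. In this example, however, the targets are prescribed. This leads to the following question.

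> **If the robots may choose any connected formation, how much time does collision avoidance cost, and can a fast plan be found efficiently?**

We show that it costs only a constant factor, on every connected graph, when there are no obnoxious robots. We then give conditions under which this survives arbitrarily many obnoxious robots, together with hardness results that show their role.

### 1.1 Our Contributions

Let $n$ be the number of vertices, $\ell$ the number of obnoxious robots, and $\mathrm{OPT}$ the optimal makespan. Let $D^*\le\mathrm{OPT}$ be the optimal makespan when collisions are ignored. Formal definitions are in Section 3. Our first result holds on arbitrary graphs (Section 5).

**Theorem 1.** *If $\ell=0$ and the graph is connected, then a collision-free plan of makespan $O(D^*)$ that reaches a connected formation can be computed in polynomial time. In particular, the makespan has a constant-factor approximation.*

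Obnoxious robots need room to get out of the way. A *branch vertex* is a vertex of degree at least three. We call a graph *$\lambda$-passable* if it is connected, has no bridge, and every vertex is within distance $\lambda$ of a branch vertex. For example, every 3-connected graph is $0$-passable. A connected grid with more than four vertices in which every edge lies on a 4-cycle is $2$-passable, however many holes it has. The next two results (Section 6) hold even if every vertex is occupied.

**Theorem 2.** *Fix $\lambda$. On $\lambda$-passable grids, and on $\lambda$-passable unit disk graphs given with their point sets, a collision-free plan of makespan $O(D^*)$ that reaches a connected formation can be computed in polynomial time, for any $\ell$.*

**Theorem 3.** *Fix $\lambda$ and $\Delta$. On $\lambda$-passable graphs of maximum degree at most $\Delta$, a collision-free plan of makespan $O(D^*+\log n)$ that reaches a connected formation can be computed in polynomial time, for any $\ell$.*

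Neither the logarithm nor any assumption of Theorem 3 can be removed (Section 4).

**Theorem 4.** *There is a constant $\gamma>0$ such that, for every $\varepsilon>0$, it is NP-hard to distinguish $\mathrm{OPT}\le 2$ from*

- *(a) $\mathrm{OPT}\ge\gamma\log n$, on $1$-passable graphs of maximum degree at most six;*
- *(b) $\mathrm{OPT}=\infty$, if in (a) we allow bridges;*
- *(c) $\mathrm{OPT}\ge n^{1-\varepsilon}$, if in (a) we drop the bound on the distance to a branch vertex;*
- *(d) $\mathrm{OPT}\ge n^{1-\varepsilon}$, if in (a) we drop the degree bound.*

*For $\ell=0$, it is NP-hard to decide whether $\mathrm{OPT}\le1$.*

Thus, unless P = NP, the best approximation ratio on passable graphs of bounded degree is $\Theta(\log n)$, and Theorem 1 cannot be improved to an approximation scheme. We do not optimize constants. Those in Theorems 2 and 3 are very large.

### 1.2 Further Related Work

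For prescribed targets on a rectangular grid, Demaine et al. [3] achieve a makespan proportional to the largest travel distance. Fekete et al. [7] study fully packed polyominoes. Yu and LaValle [18] solve the case of interchangeable robots and a prescribed target set by network flow. Geft [9] gives hardness results on trees, and Suzuki and Okumura [16] do so for robots that must stay close to each other throughout the motion. We know of no earlier approximation guarantee for the makespan of reaching an unspecified connected formation without collisions.

We use routing via matchings [1] as an intermediate model. Its rounds have been simulated by rotations along short cycles in grids [3, 7], and by McManamon and Yu [12] with an overhead that depends on a cycle cover. Yu and Rus [19] determined which permutations rotations can generate.

## 2 Overview of Results and Techniques

**Hardness Results (Section 4).** We encode 3-SAT as the task of connecting terminals with a fixed number of main robots. The danger is that the formation retracts at its ends and so releases extra robots. Each of (a)–(d) uses a different gadget to prevent this.

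**Movement without Obnoxious Robots (Section 5).** We start from the formation computed in [2], which may be slow to reach because of congestion. Congestion occurs only near many robots, and we turn such places into *hubs*. Densely populated neighborhoods also serve as sources of robots in [2]. We rebuild the formation as a tree on the hubs, in which each hub supplies the robots for the connection to its parent. Each hub then sends only $O(D^*)$ robots, and the connections are disjoint.

**Movement among Obnoxious Robots (Section 6).** The previous plan advances long rows of robots in a single step. It cannot simply be simulated among obnoxious robots, since these would have to get from the front of a row to its back. We instead make both the target formation and the set of robots that fill it *roomy*, meaning that each has many other vertices nearby. Long rows can then be broken up at side vertices. The obstruction to roominess is a formation that branches at an exponential rate. This can persist only for $O(\log n)$ levels, and only for $O(1)$ levels in grids and unit disk graphs.

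**Implementing Swaps (Section 7).** Section 6 produces rounds of swaps along edges, which robots may not perform directly. We implement each round by a constant number of rotations along cycles. This tool is independent of the connectivity objective.

## 3 Preliminaries and Known Results

**Graph Theory.** The input graph $G=(V,E)$ is simple and connected. We write $B(v,d)$ for the ball of radius $d$ around $v$ and $N[X]$ for the closed neighborhood of $X$. A set $X$ is *connected* if $G[X]$ is. A *grid* is a subgraph of the square lattice.

A *$\Delta$-clique partition* is a partition of $V$ into cliques, each adjacent to at most $\Delta$ others. In a graph of maximum degree $\Delta$, the singletons form one. In a unit disk graph, squares of side $1/\sqrt2$ give one with $\Delta=24$ (see [8]). In grids and unit disk graphs, a ball of radius $d$ meets $O(d^2)$ of these cliques.

An *$L$-linkage* from $X$ to $Y$, where $|X|=|Y|$, is a family of $|X|$ paths, one starting at each vertex of $X$ and one ending at each vertex of $Y$. Each path has at most $L$ edges, and each vertex lies on at most $L$ paths. Trivial paths are allowed, and walks are tacitly shortened to paths.

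We use the theorems of Hall, Kőnig, and Rado, and the matroid partition theorem, in their algorithmic forms [15]. Permutations are composed from right to left. All constructions below take polynomial time.

**Problem Definition.** Main robots start on $R\neq\emptyset$ and obnoxious robots on $O$, where $R\cap O=\emptyset$ and $\ell=|O|$. In a *step*, every robot stays or moves along an edge. As in [13], a step is *collision-free* if no two robots end on the same vertex or traverse the same edge. The value $\mathrm{OPT}$ is the least number of collision-free steps after which the main robots occupy a connected set. We define

$$D^*=\min\Big\{\max_{r\in R}\operatorname{dist}(r,f(r)) \;:\; f\colon R\to V,\ f(R)\text{ connected}\Big\}.$$

We assume $D^*\ge1$, since otherwise no step is needed. A *swap round* exchanges the contents of the two ends of every edge of a matching. If $\ell=0$, one collision-free step has the same effect on the set of occupied vertices.

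**Known Results and First Observations.**

**Theorem 5 ([2]).** *One can compute in polynomial time a map $f\colon R\to V$ such that $f(R)$ is connected and $D:=\max_r\operatorname{dist}(r,f(r))=O(D^*)$.*

We fix this $D$. A *supply* for $S\subseteq V$ is an injection $s\mapsto r_s$ from $S$ to $R$ with $\operatorname{dist}(s,r_s)\le D$. Its image is denoted $R_S$. Every subset of $f(R)$ has a supply.

The next lemma uses a time-expanded network, as in [18].

**Lemma 6.** *Let $\ell=0$ and $X\subseteq R$. Given an $L$-linkage from $X$ to $Y$, one can compute $4L$ collision-free steps after which all of $Y$ is occupied.*

*Proof.* Take nodes $(v,i)$ of capacity one for $0\le i\le4L$, and arcs from $(v,i)$ to $(w,i+1)$ for $w\in N[v]$. It suffices to find a fractional flow of value $|X|$ from $X\times\{0\}$ to $Y\times\{4L\}$. Indeed, an integral one then exists. We augment it to a flow of value $|R|$ from $R\times\{0\}$ to $V\times\{4L\}$. This value is attainable by standing still, and augmentation never frees a sink. Two robots that would traverse the same edge stay instead and trade their remaining routes.

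We describe the flow as a motion of mass in two phases. In each phase, every nontrivial path releases $L$ packets of mass $1/(2L)$, one per step. Mass is *resting* if it is not yet released or already delivered. Call the vertices of $X$ *transparent* in the first phase, and those of $Y$ in the second. A vertex of $X\cap Y$ never has more mass delivered than it has released. Hence the resting mass lies in $[1/2,1]$ at transparent vertices, and in $[0,1/2]$ elsewhere.

In each step, every released packet jumps to the next vertex of its path that is not transparent or is the end. We realize a jump by sending the packet's mass along all edges of the jump simultaneously. A transparent vertex sends at most $L$ packets, and its resting mass suffices for this. Any other vertex holds at most $L$ packets in transit, so its total mass is at most one. Each phase ends within $2L$ steps. ∎

**Lemma 7.** *Suppose that main robots occupy all of a connected set $Y$, and every main robot is within distance $d$ of $Y$. Then $2d$ swap rounds yield a connected formation.*

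*Proof.* Take a breadth-first forest rooted at $Y$. A main robot is *loose* if its vertex has a parent that holds no main robot. In each round, every such parent swaps with one child holding a loose robot. When no robot is loose, the formation is connected.

The *weight* of a loose robot is twice the number of main robots on its proper ancestors, minus its depth. Consider a robot that is loose after a round. If it has just moved, it was loose before, with smaller weight. Otherwise its parent has just been vacated by a loose robot, whose weight was smaller. So the minimum weight grows in each round. All weights lie strictly between $-d$ and $d$. ∎

## 4 Hardness Results

We reduce from 3-SAT with three distinct variables per clause and at most four occurrences per variable, which is NP-hard [17].

**Construction 1.** Let $\varphi$ have $\nu$ variables. Take a cycle $z_1\cdots z_\nu$, and add a 4-cycle $z_i\,x_i\,t_i\,\bar x_i$ for each $i$. For each clause, add a vertex adjacent to its three literal vertices. We call this graph the *core*. Its *terminals* are the vertices $z_i$ and $t_i$ and the clause vertices. Let $p$ be their number. Place main robots on the terminals and on all $x_i$, and obnoxious robots on all $\bar x_i$.

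The core is bridgeless. Rotating the $i$th 4-cycle twice moves its obnoxious robot from $\bar x_i$ to $x_i$. So if $\varphi$ is satisfiable, two steps connect the main robots. If it is not, the following holds.

$(\ast)$ A set of literal vertices that contains a neighbor of every $t_i$ and of every clause vertex has more than $\nu$ elements.

*Proof of Theorem 4.* For (a)–(d) we attach a fully occupied gadget to each terminal. Its main robots are connected to the terminal, so satisfiable formulas still give $\mathrm{OPT}\le2$. Since all vertices are occupied, robots can move only by rotating along disjoint cycles. Let $\varphi$ be unsatisfiable.

(b) Attach a leaf holding a main robot. It never moves, so a connected formation contains all leaves and terminals. Only $\nu$ main robots remain for the literal vertices, contradicting $(\ast)$.

(a) Let $h=\lceil\log_2p\rceil$ and give the terminal level $0$. Every vertex of level $j<h$ forms a triangle with two new vertices of level $j+1$. All of these hold main robots. Within $h$ steps, no obnoxious robot reaches level $h$. Every vertex of smaller level separates a vertex of level $h$ from the other gadgets. So a connected formation at that time contains all gadget vertices, again contradicting $(\ast)$. Here $n=O(p^2)$.

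(c) Attach a cycle of length $2N$ through the terminal. The vertex opposite the terminal holds an obnoxious robot, and the others hold main robots. For $N-2$ steps, this obnoxious robot and its two neighbors stay together and off the terminal. Connecting both neighbors to the rest requires main robots on all other $2N-1$ vertices of the cycle. This contradicts $(\ast)$, so $\mathrm{OPT}>N-2$, while $n=O(pN)$.

(d) Build the core for $N$ variable-disjoint copies of $\varphi$, with $p$ and $\nu$ referring to one copy. Attach leaves as in (b). Join each of them to one new vertex $z$ by a path with $m=2p+\nu+1$ inner vertices, and attach a triangle at each inner vertex. These further vertices hold obnoxious robots.

Every cycle through a former leaf passes through $z$, so at most two robots move off former leaves per step. After $\tau$ steps, at least $N-2\tau$ copies have all these robots in place. In a connected formation, such a copy holds at least $m$ main robots: either one of its paths is filled, or all its terminals are occupied and $(\ast)$ applies. There are $N(m-1)$ main robots in total. Hence $\tau\ge N/(2m)$, while $n=O(Np^2)$.

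In (c) and (d), choose $N$ to be a sufficiently large power of $p$.

For $\ell=0$, take the core without robots and attach a leaf to every $z_i$ and every clause vertex. Place main robots on these leaves and on all $t_i$. In one step, only the robot on $t_i$ can reach $x_i$ or $\bar x_i$, and every clause needs an occupied literal vertex. So $\mathrm{OPT}\le1$ implies that $\varphi$ is satisfiable. Conversely, move the leaf robots inwards and the others to the true literals. ∎

## 5 Collision-Free Movement without Obnoxious Robots

The following lemma replaces a formation by one that can be filled with small congestion. For an integer $\rho\ge D$ and a set $S$ with a supply, call a vertex $v$ *rich* if $|B(v,\rho)\cap R_S|\ge20\rho$, and *poor* otherwise. The last assertion of the lemma is needed only in Section 6.

**Lemma 8.** *Let $S$ be a connected set with a supply, and let $\rho\ge D$. One can compute a connected set $Y$, a set $X\subseteq R_S$, and an $O(\rho)$-linkage from $X$ to $Y$, such that every vertex of $S$ is within distance $O(\rho)$ of $Y$. Moreover, every $x\in X$ satisfies one of the following.*

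- *(i) All vertices of $B(x,\rho)$ are poor.*
- *(ii) The vertex $x$ lies in one of a fixed family of disjoint balls $B(h,\rho)$, each of which has a rich center and contains at most $10\rho$ vertices of $X$.*

*Proof.* Fix a shortest path from $r_s$ to $s$ for each $s\in S$. A poor vertex lies on fewer than $20\rho$ of these paths. So if no vertex is rich, we take $Y=S$ and $X=R_S$.

Otherwise choose a maximal set of rich vertices with disjoint $\rho$-balls, called *hubs*. Grow a breadth-first forest $F$ of depth $4\rho$ from all hubs at once, and let $F_h$ be the tree of hub $h$. The components of $G[S\setminus V(F)]$ are called *pieces*. A vertex within distance $2\rho$ of a piece is at distance more than $2\rho$ from every hub. It is therefore poor and lies in no hub's ball. Thus the robots that supply pieces satisfy (i).

Every hub is within distance $2\rho$ of $S$, so $S\cup V(F)$ is connected. Contract each tree $F_h$ and each piece, take a spanning tree of the result, and root it at a hub $h_0$. The parent and the children of a piece are hubs.

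Start with $Y=\{h_0\}$, filled by a robot from $B(h_0,\rho)\cap R_S$. Process the other hubs and the childless pieces from top to bottom. In each case, let $h'$ be the nearest hub that is a proper ancestor. It already belongs to $Y$.

*A hub $h$.* Follow a path from $h$ through $F_h$, then through the parent of $h$ if this is a piece, and then through $F_{h'}$ towards $h'$. Stop just before the first vertex of $Y$. At this time $F_h$ is disjoint from $Y$. The resulting *link* $q_1\cdots q_{a+b+c}$ has $a\le4\rho+1$ vertices in $F_h$, then $b$ in the piece, then $c\le4\rho$ in $F_{h'}$. If the piece is already in $Y$, then $b=c=0$. Add the link and the whole piece, if any, to $Y$.

Send $a+c\le10\rho$ robots of $B(h,\rho)\cap R_S$ to $h$ along shortest paths, and onwards along the link to $q_1,\dots,q_{a+c}$. For $1\le i\le b$, the robot supplying $q_{a+i}$ continues to $q_{a+i+c}$. All other assignments stay as they are.

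*A childless piece.* Take a spanning tree of the piece, rooted at a vertex adjacent to $F_{h'}$. If its depth is at most $4\rho$, discard the piece. Otherwise let the link $q_1\cdots q_{b+c}$ run from a deepest vertex to the root $q_b$, and onwards through $F_{h'}$ towards $h'$ until just before $Y$. Again $c\le4\rho$. For $i\le b$, the robot supplying $q_i$ continues to $q_{i+c}$. If $c\ge1$, discard the subtree of $q_c$, which has height $c-1$. Add the rest of the piece and of the link to $Y$.

Throughout, $Y$ is connected and each of its vertices has its own robot. Let $X$ consist of the starting vertices of these robots. Every vertex of $F$ and every discarded vertex is within distance $O(\rho)$ of $Y$. Robots taken from the balls of hubs satisfy (ii).

All routes have length $O(\rho)$. Their initial parts pass only through poor vertices or stay in the ball of their hub, so they have congestion $O(\rho)$. The remaining parts lie on links. Links are pairwise disjoint, and a vertex of a link is used by $O(\rho)$ of these parts. ∎

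*Proof of Theorem 1.* Apply Lemma 8 with $S=f(R)$ and $\rho=D$. By Lemma 6, we can occupy $Y$ in $O(D)$ steps. Every robot started within distance $D$ of $S$, so it is now within distance $O(D)$ of $Y$. Lemma 7 finishes the plan. ∎

## 6 Collision-Free Movement among Obnoxious Robots

In this section, $G$ is $\lambda$-passable and comes with a $\Delta$-clique partition. Hidden constants depend only on $\lambda$ and $\Delta$. We prove the following tool in Section 7.

**Proposition 9.** *For every placement of the robots and every swap round, one can compute $O(1)$ collision-free steps that have the same effect on the set of vertices occupied by main robots.*

It thus suffices to construct swap rounds. If $n$ is bounded, $O(1)$ rounds realize any permutation, so we assume that $n$ exceeds a suitable constant.

**Lemma 10.** *$G$ has a $\lambda$-passable spanning subgraph $G_0$ of bounded degree.*

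*Proof.* Each clique of the partition with at least four vertices is a *part*, and in it we keep the square of a Hamiltonian cycle. Each other vertex is a part by itself. Between any two parts, keep three edges, or all edges if there are fewer. Degrees are now bounded, and every cut retains at least two edges. Branch vertices remain branch vertices, and vertices of degree two keep both edges. ∎

For any constant $K$, a spanning tree of $G_0$ can be cut into subtrees with between $K$ and $O(K)$ vertices. We call their vertex sets *cells*. Arbitrary permutations within disjoint connected sets of bounded size take $O(1)$ swap rounds in total.

**Routing between Roomy Sets.** The scale $\rho$ is fixed later. We first treat linkages between disjoint sets.

**Lemma 11.** *Given an $O(\rho)$-linkage between disjoint sets $U$ and $W$, one can compute $O(\rho)$ swap rounds whose product exchanges $U$ with $W$ and fixes all other vertices.*

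*Proof.* Take cells with at least three vertices. Split the paths into $O(1)$ groups such that, within a group, the starts lie in distinct cells and so do the ends. We treat the groups one after another.

Put a token on every vertex. Color those on the starts red and those on the ends blue. Contracting the cells gives an $O(\rho)$-linkage, and Lemma 6 gives $O(\rho)$ steps in the contracted graph that take the red tokens to the cells of the blue ones.

The moves of one step form paths and cycles, so they split into three matchings of cells. We execute a move by exchanging the red token with an uncolored token of the receiving cell. One exists, because this cell holds at most one blue and one other red token. Each step therefore takes $O(1)$ rounds.

At the end, exchange each blue token with the red token in its cell, and then run all earlier rounds backwards. The product transposes the starts with the ends in some pairing and fixes everything else. ∎

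A set $X$ is *roomy* if we are given sets $Z_x\ni x$, for $x\in X$, with the following properties:

- $G[Z_x]$ is connected and has diameter $O(\rho)$;
- $|Z_x\setminus X|=\Omega(\rho)$;
- every vertex lies in $O(\rho)$ of the sets $Z_x$.

Subsets of roomy sets are roomy.

**Lemma 12.** *Given an $O(\rho)$-linkage between roomy sets $X$ and $Y$, one can compute $O(\rho)$ swap rounds whose product maps $X$ onto $Y$.*

*Proof.* By Hall's theorem, there are a constant $q$ and an at most $q$-to-one map $\phi\colon X\to V\setminus X$ with $\phi(x)\in Z_x$. Choose $q$ so that it also works for $Y$. Extend $\phi$ by the identity on $V\setminus X$.

Take cells with at least $q+1$ vertices, and fix a *side vertex* in each. By Hall's theorem again, we can choose a vertex $x_Q$ in every cell $Q$ such that the values $\phi(x_Q)$ are distinct. Use Lemma 11, with paths inside the sets $Z_x$, to exchange the chosen vertices that lie in $X$ with their images. The image of $X$ now avoids every $x_Q$. After a transposition in each cell, it becomes a set $X'$ without side vertices. Obtain $Y'$ from $Y$ in the same way. As rounds are reversible, it remains to map $X'$ onto $Y'$.

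Concatenation gives an $O(\rho)$-linkage from $X'$ to $Y'$. Draw an arrow from the start of each path to its end. The arrows form cycles, which we ignore, and *chains* from $X'\setminus Y'$ to $Y'\setminus X'$ with inner vertices in $X'\cap Y'$.

Let $K$ be the largest cell size. Cut the inner vertices of each chain into blocks of $K$ consecutive vertices, leaving fewer than $K$ over. Any $j$ blocks meet at least $j$ cells. So we can select one vertex $u$ per block, all in distinct cells. Transpose each selected $u$ with the side vertex $z(u)$ of its cell.

For a chain from $x$ to $y$ with selected vertices $u_1,\dots,u_m$, form the pairs

$$(x,u_1),\ (z(u_1),u_2),\ \dots,\ (z(u_m),y),$$

or the pair $(x,y)$ if $m=0$. The first entries belong to the current image of $X'$, and the second entries do not. Each pair spans $O(1)$ arrows, so the pairs of all chains are joined by an $O(\rho)$-linkage. Lemma 11 now produces exactly $Y'$. ∎

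**Thinning a Formation.** Put $\mu=2\lambda+3$ and $\eta=1/(4\mu(\Delta+1)^2)$. An integer $\sigma\ge8\mu$ is *admissible* if every ball of radius $\sigma$ meets at most $2^{\sigma/(2\mu)}/(\Delta+1)$ cliques of the partition.

**Lemma 13.** *Let $\sigma$ be admissible and $S$ connected. One can compute a connected set $S'\subseteq S$ such that every vertex of $S$ is within distance $2\sigma$ of $S'$, and either $|S'|=1$ or the following holds. Every $y\in S'$ starts a path $P_y$ of length $\sigma$ with $|N[P_y]\setminus S'|\ge\eta\sigma$, and every vertex lies in $O(\sigma)$ of the sets $N[P_y]$.*

*Proof.* Choose a maximal set of *anchors* in $S$ at pairwise distance more than $\sigma$. Let $S_0\subseteq S$ be a minimal connected set containing them.

Each clique of the partition contains at most $\Delta+1$ vertices of $S_0$. Indeed, it suffices to keep its anchor, if any, and one vertex for each clique to which it is joined in $G[S_0]$. Hence every closed neighborhood contains at most $(\Delta+1)^2$ vertices of $S_0$, and every ball of radius $\sigma$ contains at most $2^{\sigma/(2\mu)}$.

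Let $T$ be a rooted spanning tree of $G[S_0]$. Let $S'$ consist of the root and all vertices that have a descendant $\sigma$ levels below them. This set is connected, and the distance bound holds.

Suppose $|S'|>1$, and let $y\in S'$. Obtain $P_y$ by descending $\sigma$ levels, always entering a child whose subtree has the least positive number of vertices $\sigma$ levels below $y$. A vertex lies on at most $\sigma+1$ such paths, which gives the last assertion. A *fork* is a vertex with at least two children in $S'$. Leaving a fork at least halves the number just considered. So at most $\sigma/(2\mu)$ inner vertices of $P_y$ are forks. Also, $P_y$ contains at most one anchor.

The inner vertices of $P_y$ contain at least $\sigma/\mu-1$ disjoint subpaths on $\mu$ vertices. At least $\sigma/(4\mu)$ of these have no fork and no anchor. We claim that each such subpath $Q$ satisfies $N[Q]\not\subseteq S'$.

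Suppose otherwise. Then all vertices of $Q$ have degree two in $T$. The middle vertex of $Q$ is within distance $\lambda$ of a branch vertex, so some inner vertex $u$ of $Q$ is a branch vertex. It has an edge $uu'$ outside $T$, with $u'\in S'$. The path in $T$ from $u$ to $u'$ begins with a neighbor $w\neq u'$ on $Q$. Now $T-w+uu'$ is connected and contains all anchors, contradicting minimality.

A vertex lies in $N[Q]$ for at most $(\Delta+1)^2$ of the subpaths. Hence $|N[P_y]\setminus S'|\ge\eta\sigma$. ∎

We now combine these lemmas. We thin once to make the starting positions roomy, and once more to make the targets roomy.

*Proof of Theorems 2 and 3.* Let $\sigma$ be the least admissible multiple of $D$ with $\sigma\ge80D/\eta$, and put $\rho=4\sigma$. In grids and unit disk graphs, $\sigma=O(D)$. In general, $\sigma=O(D+\log n)$. By Proposition 9, it suffices to find $O(\rho)$ swap rounds.

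Apply Lemma 13 to $f(R)$ to obtain $S$. Apply Lemma 8 to $S$ to obtain $X$ and $Y$. Apply Lemma 13 to $Y$ to obtain $Y'$. Every main robot is within distance $O(\rho)$ of $S$ and of $Y'$. If either set is a singleton, all main robots are within distance $O(\rho)$ of one of them, and Lemma 7 applies directly. Otherwise $Y'$ is roomy, with $Z_y=N[P_y]$.

We claim that $X$ is roomy. If $x$ satisfies (ii) of Lemma 8, let $Z_x$ be its ball $B(h,\rho)$. This ball has at least $10\rho$ vertices outside $X$, and every vertex lies in at most $10\rho$ sets of this kind.

If $x$ satisfies (i), let $Z_x=B(x,\rho)$. Its vertices are poor, so every vertex lies in fewer than $20\rho$ sets of this kind. Put $m(t)=|R_S\cap B(x,t)|$. Since $m(4\sigma)<80\sigma$, one of the $2\sigma/D$ values $t\in\{2\sigma+D,2\sigma+2D,\dots,4\sigma\}$ satisfies

$$m(t)-m(t-D)\le40D.$$

The robots counted by $m(t-D)$ supply distinct vertices of $S\cap B(x,t)$. Write $x=r_s$. The ball $B(x,t)$ also contains the set $N[P_s]$ from the first thinning, and hence at least $\eta\sigma$ vertices outside $S$. Therefore

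$$|B(x,t)\setminus R_S|\ \ge\ \eta\sigma+m(t-D)-m(t)\ \ge\ \eta\sigma/2.$$

As $X\subseteq R_S$, the claim follows.

Let $X'\subseteq X$ be the set linked to $Y'$. Lemma 12 brings main robots onto all of $Y'$ in $O(\rho)$ rounds. Every main robot is still within distance $O(\rho)$ of $Y'$, and Lemma 7 finishes the plan. ∎

## 7 Implementing Swaps by Rotations

A *rotation* is a permutation of $V$ whose nontrivial cycles are directed cycles of the graph, each of length at least three. For any placement of robots, it is a collision-free step. A permutation is *cheap* if we can compute a representation of it as a product of $O(1)$ rotations.

**Lemma 14.** *Fix $d\ge7$, and let $G$ be connected, bridgeless, and of bounded degree. Let $\pi$ be a product of disjoint 3-cycles of the symmetric group on $V$, each supported in $B(v,d)$ for some branch vertex $v$. Then $\pi$ is cheap.*

*Proof of Proposition 9.* Add the matching to $G_0$. The result is $\lambda$-passable and has bounded degree. Only matching edges with a main robot at exactly one end matter. Extend each of them by an adjacent third vertex, and split the triples into $O(1)$ groups of disjoint triples. Process the groups in turn. On each triple, one of the two 3-cycles has the same effect on the current set of main robots as the swap. Apply Lemma 14 with $d=\lambda+7$. ∎

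From now on, $G$ is as in Lemma 14. A subgraph is *even* if all its degrees are even. We use two facts.

- **(F1)** The edges of a graph that are not bridges are the union of three even subgraphs. This is Jaeger's 8-flow theorem [11], whose proof by matroid partition is algorithmic.
- **(F2)** A directed multigraph of bounded degree, with equal in-degree and out-degree at each vertex, splits into $O(1)$ families of vertex-disjoint directed cycles. To see this, add loops to make it regular and apply Kőnig's theorem.

View each edge of a graph $H$ as a linear functional on the $\mathbb F_2$-space of even subgraphs. An edge set $F$ has rank $|F|-c(H-F)+c(H)$, where $c$ counts components. An edge outside $F$ is in the span of $F$ exactly when it is a bridge of $H-F$.

**Marking Vertices.** Let $\Sigma$ be a set of rotations. The *signature* of an arc $(u,w)$ is $\{\omega\in\Sigma:\omega(u)=w\}$. The *type* of $u$ is the set of nonempty signatures of arcs leaving $u$. The next lemma is in the spirit of the flow constructions of DeVos, Johnson, and Seymour [5].

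**Lemma 15.** *For every set $S$ of branch vertices, one can compute $O(1)$ rotations such that no vertex outside $S$ has the type of a vertex in $S$.*

*Proof.* Call an arc set *readable* if adding $O(1)$ rotations makes it a union of signature classes. By (F2), an Eulerian orientation of an even subgraph is readable, and so is its reverse. Boolean combinations of $O(1)$ readable sets are readable. By (F1), we may assume that all signatures are nonempty. Then types determine degrees.

Identify vertices that no 2-edge-cut separates, keeping loops. The result is a cactus, and two edges form a cut of $G$ exactly when they lie on a common cycle of the cactus (see [14]). Call its cycles, including loops, *rings*. Two edges define the same functional exactly when they lie on the same ring.

We claim that every union of rings is readable. Choose one representative edge per ring. A set $F$ of representatives contains no cut with fewer than three edges, so its rank is at least $|F|/3$. By matroid partition, it splits into three independent sets. It therefore suffices to treat rings whose representatives form an independent set $I$.

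Every other representative $e$ in the span of $I$ is the sum of a set $I_e\subseteq I$ with $|I_e|\ge2$. Any $j$ of these sets cover at least $j/3$ elements. By Hall's theorem, we can choose an element of each $I_e$ so that no element is chosen more than three times. Join it to a second element of $I_e$. The resulting graph on $I$ has an orientation with out-degrees at most three, so it is 7-colorable. A color class $I'$ spans no representative outside $I'$. Hence the non-bridges of $G-I'$ are exactly the edges outside the rings of $I'$. They form a readable set by (F1), which proves the claim.

An Eulerian orientation of an even subgraph avoids a ring or traverses all of it in one direction. By (F1), some choice of one direction per ring is readable. With the claim, every union of directed rings is readable.

Root the cactus. Each ring has a top node, and a level that counts the rings above it. Color each directed ring with its level modulo three and one bit. The bit says whether its unique arc leaving the top node has its tail in $S$. All color classes are readable.

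Consider the arcs leaving a branch vertex $u$. At most two lie on the ring above the node of $u$. The others, of which there is at least one, leave the top node of their rings, and these rings have the next level. So the type of $u$ identifies an arc of the latter kind, whose bit says whether $u\in S$. ∎

**Separating Branch Vertices.**

**Lemma 16.** *For every constant $r$, one can compute $O(1)$ bridgeless subgraphs such that every branch vertex of $G$ is a branch vertex of one of them. Each subgraph $H$ comes with* clusters*. These are connected sets of $G$ of bounded size, at pairwise distance more than $r$, that together contain $N_G[v]$ for every branch vertex $v$ of $H$.*

*Proof.* Let $H$ be bridgeless, let $U\ne\emptyset$ be a set of its branch vertices, and let $F$ be the set of edges incident with $U$. In the components of $H$ that meet $U$, each component of $H-F$ contains at least two ends of edges of $F$. Each vertex of $U$ is such a component and has at least three. Hence $F$ has rank at least $|U|/2+1$.

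Now let $U_1,U_2,\dots$ be disjoint sets of at least six branch vertices each. By Rado's theorem, we can choose three edges $e_i^1,e_i^2,e_i^3$ incident with each $U_i$, all distinct and jointly independent. Obtain $H_j$ from $H$ by deleting $E_j=\{e_i^j\}_i$ and then all bridges.

The edges at a branch vertex $v$ span a space that contains a two-dimensional subspace. The spans of $E_1,E_2,E_3$ form a direct sum, so one of them meets this subspace trivially. In the corresponding $H_j$, the edges at $v$ still have rank at least two, so $v$ is a branch vertex. Thus every branch vertex survives in one of the three subgraphs, and every $U_i$ loses an incident edge in all three.

Split the balls of radius $10(r+2)$ in $G$ into $O(1)$ classes of disjoint balls. Start with $G$ and treat the classes in turn. In each current subgraph, apply the above step to the branch vertices of those balls of the class that contain at least six. After $O(1)$ repetitions, no such ball remains. We end with $O(1)$ subgraphs, each with at most five branch vertices per ball.

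For each of them, start with one cluster $N_G[v]$ per branch vertex. While two clusters are within distance $r$, merge them together with a shortest path. A cluster made from $j$ branch vertices has diameter at most $j(r+2)$. The first cluster with $j\ge6$ would have $j\le10$, which is impossible. So all clusters have bounded size. ∎

Fix a set $\Sigma_1$ of $O(1)$ rotations that use every arc. Assign to each 3-cycle of $\pi$ a branch vertex $v$ as in Lemma 14, its *site*. The 3-cycle has the form $\pi_v=(w_1(v)\ w_2(v)\ w_3(v))$, for words $w_i$ of length at most $d$ over $\Sigma_1$.

Apply Lemma 16 with $r=2d+14$. Split the 3-cycles into $O(1)$ groups such that, within a group, the words agree, and the sites are branch vertices of the same $H$ and lie in distinct clusters. It suffices to treat one group. Let $S$ be its set of sites.

Give each cluster a spanning tree that contains all edges at its site, if it has one. A rotation is *straight* if, in each cluster, the vertices that it moves form at most one path of the tree, which it traverses consecutively.

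Every bridgeless subgraph $H'$ is covered by $O(1)$ straight rotations that use only edges of $H'$ and tree edges. Indeed, give each even subgraph from (F1) an Eulerian orientation, contract the trees, apply (F2), and lift the cycles through the trees. The sum of the lifts differs from the original circulation by a circulation on a forest. So the two are equal, and every edge is covered.

**Isolated 3-Cycles.** For $i\le d+7$, a permutation is *$i$-tame* if it is a product of 3-cycles, at most one for each cluster, each supported within distance $i$ of its cluster.

**Lemma 17.** *One can compute $O(1)$ cheap $6$-tame permutations such that, for every site $v$, one of them has a 3-cycle containing $v$ and a neighbor of $v$.*

*Proof.* Cover $H$ by straight rotations and include their inverses. Call a cycle *long* if it meets at least two clusters. Let $a$ consist of the long cycles of one of these rotations. Let $b$ be one of the rotations, with those cycles removed whose vertices are all moved by $a$. There are $O(1)$ pairs $(a,b)$.

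If an edge of $a$ or $b$ has both ends moved by the other rotation, then both rotations use it. For a tree edge, this follows from straightness. For an edge with an end outside the clusters, it holds because that end has degree two in $H$. Any other edge closes a tree path into a cycle of $b$, and we have removed this cycle if $a$ moves both ends.

Thus the vertices moved by both rotations form maximal common paths, whose ends lie in clusters. Each cluster meets at most one common path, and meets it in a subpath. Let $p_0\cdots p_L$ be a common path, ordered along $a$. Let $x=a^{-1}(p_0)$, and let $y$ be the vertex from which $b$ enters the path. Then $a$ fixes $y$. Following each vertex shows that $t=b^{-1}a^{-1}ba$ is the disjoint product, over all common paths, of

$$\begin{cases}(x\ p_0\ y)&\text{if }L=0,\\ (x\ y)(p_{L-1}\ p_L)&\text{if }L\ge1\text{ and the directions of }a,b\text{ agree},\\ (x\ p_0)(p_L\ y)&\text{if }L\ge1\text{ and they are opposite}.\end{cases}$$

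In particular, $t^2$ is $1$-tame.

For $j\in\{2,4\}$, put $t_j=a^jta^{-j}$. It arises from $t$ by keeping each $y$ and shifting all other entries $j$ places along $a$. The cycles of $a$ are long, so these shifts do not wrap around. Consider $t\,t_j$ near one cluster. If $L=0$, it is a 5-cycle. Otherwise the transpositions of $t$ and $t_j$ there form isolated edges and at most one alternating path, which passes through $y$ and has three, four, or five vertices. On this path, $t\,t_j$ is a single cycle. Hence $a(t\,t_j)^{20}a^{-1}$ is $6$-tame. We include these permutations and $t^2$, for all pairs $(a,b)$.

A site $v$ has at least three covered edges, so two covering cycles pass through $v$ with different pairs of edges. Since all edges at $v$ are tree edges, each of the two cycles contains a neighbor of $v$ that the other misses.

Suppose that one of them is long. Choose $(a,b)$ accordingly, oriented so that $v=p_0$ and the directions agree. If $L=0$, then $t^2$ works. Otherwise choose $j\in\{2,4\}$ with $j-1\notin\{L-1,L\}$. The alternating path is then exactly $x,y,a^j(x)$. So $a(t\,t_j)^{20}a^{-1}$ has a 3-cycle on $\{v,y,a^j(v)\}$.

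Suppose that neither is long. Let $a$ and $b$ now rotate just these two cycles. They intersect in a tree path $p_0\cdots p_L$ with $p_0=v$, and we orient both along it. If $L=0$, their commutator works. Otherwise let $c$ rotate the third cycle of their union, in the direction $y,v,x$. Then $c^{-1}a^{-1}b=(y\ v)$, an identity of Yu and Rus [19]. Multiplying by its conjugate $(y\ p_1)$ under $a$ gives a 3-cycle on $\{y,v,p_1\}$. The cycles used for different clusters are disjoint, so all sites of this kind can be treated simultaneously. ∎

It remains to obtain the prescribed 3-cycles and remove all unwanted ones. For the latter we use P. Hall's argument on simple quotients [10]. We need two standard facts [6]. A finite transitive group generated by 3-cycles is alternating. Alternating groups of degree at least seven are simple, and isomorphisms between them are induced by bijections of the underlying sets.

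*Proof of Lemma 14.* Let $\Sigma$ consist of $\Sigma_1$, the rotations of Lemma 15 for $S$, straight rotations covering $G$, and all their inverses. Let $\mathcal T_0$ be the set from Lemma 17, and define

$$\mathcal T_{i+1}=\mathcal T_i\cup\{\omega g\omega^{-1}:g\in\mathcal T_i,\ \omega\in\Sigma\},\qquad \Gamma_i=\langle\mathcal T_i\rangle,\qquad\Gamma=\Gamma_{d+1}.$$

The elements of $\mathcal T_i$ are $(i+6)$-tame for $i\le d+1$. So each nontrivial orbit of $\Gamma_i$ lies near one cluster, and $\Gamma_i$ acts on it as the alternating group.

The group $\Gamma$ has $O(1)$ generators and orbits of bounded size. There are only $O(1)$ inequivalent actions of this kind, so $|\Gamma|=O(1)$. Hence all elements of $\Gamma$ are cheap, by breadth-first search in $\Gamma$. We show that $\prod_{v\in S}\pi_v\in\Gamma$.

*The orbit of a site contains its ball.* Let $\Omega_i$ be the $\Gamma_i$-orbit of a site $v$, and let $\Omega=\Omega_{d+1}$. The set $\Omega_0$ contains both ends of a tree edge. A straight rotation $\omega\in\Sigma$ fixes one of them or maps one to the other. So $\omega(\Omega_i)$ meets $\Omega_i$, and hence $\omega(\Omega_i)\subseteq\Omega_{i+1}$. The straight rotations use every arc, so $N[\Omega_i]\subseteq\Omega_{i+1}$. In particular, $B(v,d)\subseteq\Omega_d$. If $\Omega_d=V$, then $\Gamma=\operatorname{Alt}(V)$ and we are done. Otherwise $|\Omega_d|\ge8$.

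*Equivalent orbits belong to sites.* Let $\psi\colon\Omega\to\Omega'$ be a $\Gamma$-equivariant bijection onto an orbit, and let $\omega\in\Sigma$. On $\Omega_d$, both $\psi\omega$ and $\omega\psi$ transform the action of each $g\in\Gamma_d$ into that of $\omega g\omega^{-1}$. Their images are orbits of $\omega\Gamma_d\omega^{-1}$, within distance $d+7$ of the same cluster.

Take $g\in\mathcal T_d$ that acts nontrivially on $\Omega_d$. Then $\omega g\omega^{-1}$ has a 3-cycle in each image. By tameness, the images meet and hence coincide. So $(\omega\psi)^{-1}\psi\omega$ centralizes $\operatorname{Alt}(\Omega_d)$ and is the identity. Thus $\psi\omega=\omega\psi$ on $\Omega_d$, for all $\omega\in\Sigma$.

It follows that $\psi(v)$ has the type of $v$, so it is a site by Lemma 15. Moreover, $\psi(w_i(v))=w_i(\psi(v))$. So any element of $\Gamma$ that acts as $\pi_v$ on $\Omega$ acts as $\pi_{\psi(v)}$ on $\Omega'$.

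*Inequivalent orbits can be fixed.* Let $\Omega'$ be an orbit that is not equivalent to $\Omega$. The kernel of the action on $\Omega'$ acts nontrivially on $\Omega$. Otherwise we would get a surjection $\operatorname{Alt}(\Omega')\to\operatorname{Alt}(\Omega)$ compatible with $\Gamma$. It would be an isomorphism, induced by an equivariant bijection.

By simplicity, this kernel therefore maps onto $\operatorname{Alt}(\Omega)$. If two normal subgroups map onto $\operatorname{Alt}(\Omega)$, so does their commutator, and hence their intersection. Consequently, some element of $\Gamma$ acts as $\pi_v$ on $\Omega$ and trivially on all inequivalent orbits.

Multiply these elements, taking one for each equivalence class of orbits that contain sites. The product is $\prod_{v\in S}\pi_v$. ∎

## 8 Conclusion

The freedom to choose the formation removes the effect of bottlenecks. Without obnoxious robots, collisions cost only a constant factor in makespan. The same holds among obnoxious robots on passable grids and unit disk graphs, whereas passable graphs of bounded degree require an additive logarithm. Several questions remain.

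- What is the best ratio for $\ell=0$? Theorem 4 gives a lower bound of two.
- Our hard instances with bridges or long paths of degree-two vertices are not grids. How well can the makespan be approximated on grids that are not passable?
- Which other formation properties allow a makespan proportional to the optimum without collisions?

Our plans may use many moves in total, so they say nothing about the energy objective of [13]. It would be interesting to understand the trade-off between the two objectives.
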